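# On Discrimination of GANs with Spectrum Control: Worst-Case Limits of Slow Singular Value Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2018) train GANs by shaping the spectra of the discriminator's weight matrices, and conjecture that slow singular value decay helps to prevent mode collapse. We study how much discriminative power such control can guarantee in their bias-free model, under the Wasserstein loss.

For one hidden layer of ReLU or leaky ReLU units, we give a formula for the worst-case fraction of the spectrally normalized neural net distance that a prescribed spectrum retains. At width $m$, the formula is sharp within $O(\sqrt{\log m})$ for every spectrum. If $m$ is at most the input dimension $d$, singular values confined to $[1-\delta,1]$ retain a fraction $\Theta(\delta+m^{-1/2})$.

With two hidden layers, the fraction can be exponentially small. For every fixed $K$, we construct a generated distribution that keeps only an $e^{-\Omega(d)}$ share of the data distribution. Every bias-free ReLU first layer with at most $d$ rows and condition number at most $K$ makes the two distributions $e^{-\Omega(d)}$-close in total variation. Yet a spectrally normalized network of width $d$ with a low-rank first layer separates them by $d^{-4}$.

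## 1 Introduction

A Generative Adversarial Network (GAN) fits a generator by making its output hard to tell from data (Goodfellow et al., 2014). With the Wasserstein loss, training solves

$$
\min_{\nu\in\mathcal D_G} d_{\mathcal F}(\hat\mu_n,\nu),\qquad d_{\mathcal F}(\mu,\nu):=\sup_{D\in\mathcal F}\ \mathbb E_\mu D-\mathbb E_\nu D. \tag{1.1}
$$

Here $\hat\mu_n$ is the empirical distribution of $n$ samples from $\mu$, $\mathcal D_G$ is the class of generated distributions, and $\mathcal F$ is the class of discriminators.

Spectral normalization (Miyato et al., 2018) restricts $\mathcal F$ by bounding the top singular value of each weight matrix. Jiang et al. (2018) control the other singular values as well. In their experiments, slow decay outperforms both a flat spectrum and fast decay. They prove a generalization bound, and leave open whether the decay helps to prevent mode collapse.

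Their bound cannot decide this question. It involves only the top singular values, and it measures the error with the restricted discriminators themselves. To compare spectra, one needs to know which differences between distributions each spectrum can still detect.

Earlier work on discrimination varies the size or the architecture of the network. Arora et al. (2017) show that discriminators of bounded size can miss a lack of diversity. Zhang et al. (2018) and Bai et al. (2019) give conditions under which a small neural net distance is informative. Domingo-Enrich (2022) separates three-layer from two-layer discriminators, following the depth separation of Eldan and Shamir (2016).

The closest result on spectra that we know is by Anil et al. (2019, Theorem 2). If a spectrally bounded network has gradient norm one almost everywhere, its singular values can all be set to one without changing the function. They also show that a ReLU network with this property is linear. We are not aware of a sharp comparison between the distances induced by different spectra in one architecture.

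We first give such a comparison for one hidden layer. Let the layer have $m$ neurons, input dimension $d\ge m$, and singular values $1=e_1\ge\dots\ge e_m$. Informally,

$$
\inf_{\mu,\nu}\frac{\text{distance with spectrum } e}{\text{distance with spectral normalization}}\ \approx\ \sqrt{\frac{e_1^2+\dots+e_k^2}{m}},
$$

where $k$ is the largest index with $e_{m+1-k}\le(1-\sqrt{k/m})\,e_k$. Orthogonal weights therefore lose a factor $\sqrt m$, and so do rapidly decaying spectra. Linear decay by a fixed amount loses only a constant factor. This supports the conjecture.

We then show that no such guarantee extends to deeper networks. Every well-conditioned, bias-free ReLU first layer that is no wider than its input erases one and the same severe mode collapse, whatever layers follow it. Spectral normalization alone detects this collapse. In this setting, enforcing slow decay is what hides the collapse, so the conjecture fails as a worst-case statement.

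Section 2 describes the discriminator classes, Section 3 states the results, and Section 4 evaluates the formula on specific spectra. Proofs are in Appendix A.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[d]=\{1,\dots,d\}$. Total variation distance is $\mathrm{TV}\in[0,1]$, and $\mathbb W$ is the Wasserstein-1 distance. Positive constants $c,C$ are absolute unless stated otherwise, and $\asymp$ means equality up to constant factors.

## 2 Methodology

We use the model analyzed by Jiang et al. (2018):

$$
D(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots),\qquad x\in\mathbb R^d,\quad \|x\|\le1. \tag{2.1}
$$

The matrix $W_L$ has one row, and $W_1\in\mathbb R^{m\times d}$. Put $r=\min(m,d)$.

### 2.1 Spectrum Control

A *spectrum* is a sequence $1=e_1\ge\dots\ge e_r\ge0$, extended by $e_j=0$ for $j>r$. For a fixed architecture we consider three controls.

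- **Spectral normalization.** The class $\mathcal F$ consists of all networks (2.1) with $\|W_i\|\le1$ for every $i$.
- **Prescribed spectrum.** The class $\mathcal F_e\subset\mathcal F$ requires $W_1$ to have singular values $e$. Orthogonal weights correspond to $e_1=\dots=e_r=1$.
- **$D$-optimal regularizer.** The discriminator ranges over $\mathcal F$ and pays $\gamma\mathcal R(D)$, where $\mathcal R(D)=-\sum_{i<L}\sum_j\log e^i_j$ and the $e^i_j$ are the singular values of $W_i$.

### 2.2 The Decay Index

Let $k(e)$ be the largest $k\in[r]$ such that

$$
e_{m+1-k}\le\big(1-\sqrt{k/r}\big)\,e_k, \tag{2.2}
$$

and let $k(e)=1$ if there is no such $k$. Define

$$
\Lambda(e)=\Big(\frac1r\sum_{j\le k(e)}e_j^2\Big)^{1/2}.
$$

The index counts the neurons that a spectrum can use in the worst case. Useful neurons may be correlated, and the Gram matrix of $k$ of them may have relative eigenvalue spread about $\sqrt{k/r}$. Condition (2.2) says that the spectrum has room for this spread.

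## 3 Theory

### 3.1 One Hidden Layer

**Definition 3.1 (Discrimination ratio).** Let $\rho(e)$ be the infimum of $d_{\mathcal F_e}(\mu,\nu)/d_{\mathcal F}(\mu,\nu)$ over distributions on the unit ball with $d_{\mathcal F}(\mu,\nu)>0$.

**Assumption 3.2.** The depth is $L=2$, and $\sigma(t)=\max(t,at)$ for some $a\in[0,1)$.

**Theorem 3.3.** *Under Assumption 3.2, the following hold for all $m$ and $d$.*

*(a) Every spectrum satisfies $\rho(e)\ge c\,\Lambda(e)$.*

*(b) There is a pair $\mu,\nu$ on the unit ball, with $d_{\mathcal F}(\mu,\nu)\ge c(1-a)d^{-5}$, such that every spectrum satisfies*

$$
d_{\mathcal F_e}(\mu,\nu)\le C\sqrt{1+\frac{\log r}{k(e)}}\ \Lambda(e)\ d_{\mathcal F}(\mu,\nu).
$$

*(c) If $m\le d$ and $e_m\ge1-\delta$, the same pair satisfies*

$$
d_{\mathcal F_e}(\mu,\nu)\le C(\delta+m^{-1/2})\,d_{\mathcal F}(\mu,\nu).
$$

The proof is in Appendices A.2 and A.3. In particular, $\rho(e)\asymp\Lambda(e)$ whenever $k(e)\ge\log r$.

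The hard pair does not depend on $e$. Hence (c) also applies to a discriminator that chooses its singular values in $[1-\delta,1]$ after seeing the distributions. Linear decay attains (c) up to a constant (Section 4).

**Remark 3.4.** Suppose $\nu_n$ minimizes $d_{\mathcal F_e}(\hat\mu_n,\cdot)$ up to accuracy $\epsilon$. Part (a) and the triangle inequality give a bound in a metric common to all spectra:

$$
d_{\mathcal F}(\mu,\nu_n)\le\frac{C}{\Lambda(e)}\Big(\inf_{\nu\in\mathcal D_G}d_{\mathcal F}(\mu,\nu)+2d_{\mathcal F}(\mu,\hat\mu_n)+\epsilon\Big).
$$

The middle term is the one that Jiang et al. bound.

The factor in front of the infimum is necessary, up to the square root in (b). For large $r$, take the hard pair and a vector $y$ with $(1+a)\|y\|=2d_{\mathcal F_e}(\mu,\nu)$. Let the data distribution be $(\mu+\delta_y)/2$, where $\delta_y$ is a point mass. Let the generators be $(\nu+\delta_y)/2$ and $(\mu+\delta_{-y})/2$. Since $\sigma(t)-\sigma(-t)=(1+a)t$, the second generator has error $d_{\mathcal F_e}(\mu,\nu)$ in both metrics. Exact population training with $\mathcal F_e$ selects the first, whose $d_{\mathcal F}$-error is $d_{\mathcal F}(\mu,\nu)/2$.

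### 3.2 Deeper Discriminators

Part (a) also applies to the last hidden layer of a deep network, by pushing $\mu$ and $\nu$ through the earlier layers. It fails for the first layer.

**Theorem 3.5.** *Let $\sigma$ be the ReLU. For every $K\ge1$ there is $c_K>0$ such that, for all sufficiently large $d$, there are a distribution $\mu$ on the unit ball of $\mathbb R^d$ and a set $\mathcal S$ for which $\nu=\mu(\cdot\mid\mathcal S)$ has the following properties.*

*(a) The collapse is severe: $\mu(\mathcal S)\le e^{-c_Kd}$ and $\mathbb W(\mu,\nu)\ge c_K$.*

*(b) Let $m\le d$, and let $W\in\mathbb R^{m\times d}$ have all $m$ singular values in $[1/K,1]$. Then the laws of $\sigma(Wx)$ under $\mu$ and $\nu$ are within $e^{-c_Kd}$ in total variation.*

*(c) Some network (2.1) with $L=3$, hidden widths $d$, all $\|W_i\|\le1$ and $\operatorname{rank}W_1\le d/4$ satisfies $\mathbb E_\mu D-\mathbb E_\nu D\ge d^{-4}$.*

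The proof is in Appendix A.4. The theorem covers the regularizer that performed best for Jiang et al.

**Corollary 3.6.** *Fix $\gamma>0$ and take the pair of Theorem 3.5 with $K=e^{2/\gamma}$. Consider any ReLU architecture (2.1) with $m\le d$, and any sample. The $D$-optimal loss*

$$
\mathcal L(\pi)=\sup_{D\in\mathcal F}\ \mathbb E_{\hat\mu_n}D-\mathbb E_\pi D-\gamma\mathcal R(D)
$$

*satisfies $|\mathcal L(\nu)-\mathcal L(\mu)|\le2e^{-c_Kd}$.*

So the collapsed generator is essentially as good as the perfect one at every sample size, however deep and wide the later layers are. Without the regularizer, in the architecture of (c), the bound of Jiang et al. shows that polynomially many samples suffice to prefer $\mu$ to $\nu$.

**Remark 3.7.** Part (b) does not depend on the loss. Let $\phi$ be concave and $\rho_\phi$-Lipschitz, and let $f\in[0,1]$ be any function of $\sigma(Wx)$. Since $\phi(f)+\phi(1-f)\le2\phi(1/2)$,

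$$
\mathbb E_\mu\phi(f)+\mathbb E_\nu\phi(1-f)-2\phi(1/2)\le\rho_\phi e^{-c_Kd}.
$$

**Remark 3.8.** It is known that a bias-free ReLU layer with fewer than $2d$ rows is not injective (Puthawala et al., 2022). That gives a bad pair for each fixed $W$. In Theorem 3.5, one pair defeats all well-conditioned $W$ and remains visible at the same width.

Restrictions on the first layer are necessary. A leaky ReLU, unrestricted biases, or $2d$ rows each allow an injective layer with a flat spectrum. The networks in the experiments of Jiang et al. have an expanding first layer, so the theorem does not apply to those experiments.

## 4 Examples

We evaluate Theorem 3.3 for $2\le m\le d$.

| Spectrum | Order of $k(e)$ | Order of $\rho(e)$ |
|---|---|---|
| Flat | $1$ | $m^{-1/2}$ |
| Linear decay from $1$ to $1-\delta$ | $1+\delta^2m$ | $\delta+m^{-1/2}$ |
| $e_j=j^{-p}$, fixed $0<p<1/2$ | $m$ | $m^{-p}$ |
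| $e_j=j^{-p}$, fixed $p>1/2$ | $m$ | $m^{-1/2}$ |

For linear decay, $e_k\ge3/4$ and $e_k-e_{m+1-k}\ge\delta/2$ when $k\le m/4$. Thus (2.2) holds for $k\le\delta^2m/4$, while it fails for $k>\delta^2m$. Parts (a) and (c) give the first two rows.

For a power law, (2.2) holds for $k\le c_pm$. Parts (a) and (b) then give $\rho(e)^2\asymp m^{-1}\sum_{j\le m}j^{-2p}$, with constants depending on $p$.

Both extremes are therefore worse than an intermediate decay, as Jiang et al. observed empirically. Our comparison is a worst-case one and does not predict image quality.

## 5 Conclusion

For one hidden layer, the worst-case power of a spectrum is $\Lambda(e)$, up to constants and at most the square root of a logarithm. Slow decay can retain a constant fraction of the spectrally normalized distance where orthogonal weights cannot. For deeper bias-free ReLU discriminators whose first layer is no wider than the input, every fixed bound on the condition number can cost an exponential factor. In that setting, a guarantee against mode collapse from slow decay needs assumptions on the data or the generators.

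## A Proofs in Section 3

### A.1 Cited Results

We use standard concentration inequalities and the following theorems.

**(T1)** (Marcus et al., 2015, Theorem 1.4.) Let $X_j$ be independent, finitely supported random vectors with $\sum_j\mathbb EX_jX_j^\top=I$ and $\mathbb E\|X_j\|^2\le1$. Then $\|\sum_jX_jX_j^\top\|\le4$ with positive probability. Adding deterministic vectors shows that $\preceq I$ may replace $=I$.

**(T2)** (Ravichandran and Srivastava, 2021, Theorem 1, applied to $\pm A$.) Let $A$ be symmetric with zero diagonal and $\|A\|\le1$, and let $0<\epsilon\le1$. Its indices can be partitioned into at most $36/\epsilon^2$ sets whose principal submatrices have norm at most $\epsilon$.

**(T3)** (Fan and Pall, 1957.) Let $\alpha_1\ge\dots\ge\alpha_m$. Suppose a real symmetric $l\times l$ matrix has decreasingly ordered eigenvalues $\lambda_j$ with $\alpha_j\ge\lambda_j\ge\alpha_{m-l+j}$ for all $j$. Then it is the leading principal submatrix of a real symmetric matrix with eigenvalues $\alpha_1,\dots,\alpha_m$.

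**(T4)** (Spielman and Srivastava, 2012, Theorem 2 with $\epsilon=1/2$.) Let $B\in\mathbb R^{l\times d}$ have orthonormal rows. There is a set $J$ of $\lfloor l/4\rfloor$ columns such that $\|Bu\|^2\ge\frac{l}{4d}\|u\|^2$ for all $u$ supported on $J$.

**(T5)** (Rudin, 1959.) The Rudin–Shapiro signs $\beta_j$ satisfy $|\sum_{j\le l}\beta_je^{\mathrm ij\theta}|\le5\sqrt l$ for all $l$ and $\theta$.

### A.2 Proof of Theorem 3.3(a)

Put $\psi(u)=\mathbb E_\mu\sigma(\langle u,x\rangle)-\mathbb E_\nu\sigma(\langle u,x\rangle)$. This function is positively homogeneous. If the hidden matrix $W$ has rows $u_i$, the best output layer achieves

$$
\Psi(W)=\Big(\sum_i\psi(u_i)^2\Big)^{1/2}.
$$

Fix $W$ with $\|W\|\le1$ and $V:=\Psi(W)^2>0$. We first select nearly orthogonal neurons, and then embed them in a matrix with spectrum $e$.

**Lemma A.1.** *For each $k\in[r]$ there are unit vectors $b_1,\dots,b_l$, with $1\le l\le k$, whose Gram matrix $G$ satisfies*

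$$
\|G-I\|\le\sqrt{k/r}\qquad\text{and}\qquad\sum_j\psi(b_j)^2\ge\frac{kV}{650\,r}.
$$

*Proof.* Discard zero rows, and put $p_i=\|u_i\|^2$, $\hat u_i=u_i/\|u_i\|$ and $v_i=\psi(\hat u_i)^2$. Order the rows so that $v_1\ge v_2\ge\cdots$. Then

$$
\sum_ip_i\hat u_i\hat u_i^\top\preceq I,\qquad P:=\sum_ip_i\le r,\qquad\sum_ip_iv_i=V.
$$

If $v_1\ge V/2$, the single vector $\hat u_1$ suffices. Assume $v_1<V/2$.

Divide $[0,P)$ into consecutive intervals of lengths $p_i$, and let $i(t)$ index the interval containing $t$. The function $v(t)=v_{i(t)}$, extended by zero for $t\ge P$, is nonincreasing and has integral $V$. For $j\le\lfloor P\rfloor$, draw independent uniform $t_j\in[j-1,j)$ and set $X_j=\hat u_{i(t_j)}$. Every outcome satisfies

$$
\sum_j\psi(X_j)^2\ge\sum_j\int_j^{j+1}v(t)\,dt\ge V-v_1\ge V/2.
$$

Also $\sum_j\mathbb EX_jX_j^\top\preceq I$. By (T1), some outcome has a Gram matrix $G'$ with $\|G'\|\le4$.

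Apply (T2) to $(G'-I)/3$ with parameter $\sqrt{k/r}/3$. This partitions the $X_j$ into at most $324r/k$ sets, each with Gram matrix within $\sqrt{k/r}$ of the identity. Subdividing them into sets of size at most $k$ adds at most $r/k$ sets. The best resulting set has value at least $kV/(650r)$. ∎

Suppose first that (2.2) holds for $k=k(e)$, and put $\epsilon=\sqrt{k/r}$. Order the vectors of Lemma A.1 by decreasing $\psi(b_j)^2$, and set $y_j=e_jb_j/\sqrt{1+\epsilon}$. With $E=\operatorname{diag}(e_1,\dots,e_l)$, the Gram matrix $\Gamma$ of the $y_j$ satisfies

$$
(1-\epsilon)^2E^2\preceq\tfrac{1-\epsilon}{1+\epsilon}E^2\preceq\Gamma\preceq E^2.
$$

Its eigenvalues therefore obey

$$
e_j^2\ \ge\ \lambda_j\ \ge\ (1-\epsilon)^2e_k^2\ \ge\ e_{m+1-k}^2\ \ge\ e_{m-l+j}^2.
$$

By (T3), $\Gamma$ is the leading block of a matrix with eigenvalues $e_1^2,\dots,e_m^2$. That matrix has rank at most $d$, so it equals $W'W'^\top$ for some $W'\in\mathbb R^{m\times d}$ with spectrum $e$. The first $l$ rows of $W'$ have the same Gram matrix as the $y_j$. After multiplying $W'$ on the right by an orthogonal matrix, they equal the $y_j$.

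Pad the sequence $\psi(b_j)^2$ with zeros to length $k$. Chebyshev's sum inequality gives

$$
\Psi(W')^2\ge\frac12\sum_{j\le l}e_j^2\psi(b_j)^2\ge\frac1{2k}\Big(\sum_{j\le k}e_j^2\Big)\sum_{j\le l}\psi(b_j)^2\ge\frac{\Lambda(e)^2V}{1300}.
$$

If no index satisfies (2.2), use the same completion with the single row $\hat u_1$. Its Gram matrix is $1=e_1^2$, so (T3) applies. Its value is $v_1\ge V/r=\Lambda(e)^2V$.

Taking the supremum over $W$ proves (a). ∎

### A.3 Proof of Theorem 3.3(b) and (c)

Since $\Lambda(e)\ge r^{-1/2}$, two antipodal point masses handle any bounded range of $r$. We therefore assume that $r$ is large.

Sign matrices are the standard obstruction to paving (Casazza et al., 2007). We need a version that survives low-rank perturbations.

**Lemma A.2.** *For an absolute constant $C_0\ge1$ and all large $r$, there is a symmetric $r\times r$ matrix $Z$ with zero diagonal, other entries $\pm1$, and $\|Z\|\le C_0\sqrt r$, which has the following property. If $I,J$ are disjoint sets of size $l\ge C_0\log r$ and $\operatorname{rank}R\le l/C_0$, then $\|Z_{IJ}-R\|\ge\sqrt l/2$.*

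*Proof.* Take independent uniform signs above the diagonal. The norm bound holds with probability at least $3/4$ for large $C_0$.

The block $B=Z_{IJ}$ has independent entries. Let $\Phi(B)$ be the maximum of $\|BP\|_F$ over orthogonal projections $P$ of rank at most $l/C_0$. This function is convex and 1-Lipschitz in the entries. For large $C_0$,

$$
\mathbb E\Phi(B)\le\sqrt{l/C_0}\ \mathbb E\|B\|\le l/4.
$$

Talagrand's convex concentration inequality gives $\mathbb P(\Phi(B)>l/2)\le e^{-cl^2}$. There are at most $r^{2l}$ pairs $I,J$ of size $l$. For large $C_0$, with probability at least $3/4$, all pairs with $l\ge C_0\log r$ satisfy $\Phi(B)\le l/2$.

Let $P$ project onto the row space of $R$. Then $\|B-R\|_F\ge\|B-BP\|_F\ge l/2$, so $\|B-R\|\ge\sqrt l/2$. ∎

**The hard pair.** The matrix $G=I+Z/(4C_0\sqrt r)$ has eigenvalues in $[3/4,5/4]$. Let $a_1,\dots,a_r\in\mathbb R^d$ be unit vectors with Gram matrix $G$, and put $\eta=r^{-4}$. Draw $j$ uniformly from $[r]$ and, independently, $\xi$ uniformly from the unit sphere. Define

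$$
\mu=\operatorname{law}\big(\xi-(1-\eta)\langle a_j,\xi\rangle a_j\big),\qquad\nu=\operatorname{law}\big(\xi-\langle a_j,\xi\rangle a_j\big).
$$

Thus $\nu$ flattens each of the $r$ components of $\mu$ onto a hyperplane.

For every $u$ we have $\mathbb E\sigma(\langle u,\xi\rangle)=\kappa\|u\|$, where $\kappa=\frac{1-a}2\mathbb E|\xi_1|\ge c(1-a)/\sqrt d$. Let $h_j(u)$ be the distance from $u$ to the line $\mathbb Ra_j$. Then

$$
\psi(u)=\frac\kappa r\sum_{j=1}^r\Big(\sqrt{h_j(u)^2+\eta^2\langle a_j,u\rangle^2}-h_j(u)\Big). \tag{A.1}
$$

Put $\theta=\kappa\eta/r$, so that $\psi(a_j)\ge\theta$. The rows $\sqrt{4/5}\,a_j$, padded with zero rows, form a matrix of norm at most one. Hence

$$
d_{\mathcal F}(\mu,\nu)\ge\theta\sqrt{4r/5}\ge c(1-a)d^{-5}. \tag{A.2}
$$

**Only aligned neurons matter.** Let $W$ have spectrum $e$ and rows $u_i$. Call a nonzero $u$ *aligned with $j$* if $h_j(u)\le r^{-2}\|u\|$. This holds for at most one $j$.

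The $j$-th summand of (A.1) is always at most $\eta|\langle a_j,u\rangle|$. If $u$ is not aligned with $j$, it is at most $\eta^2r^2\|u\|/2$. Define

$$
\ell_j^2=\sum_{i:\ u_i\text{ aligned with }j}\langle a_j,u_i\rangle^2,\qquad S=\{j:\ell_j>0\}.
$$

The triangle inequality gives

$$
\Psi(W)/\theta\le\|\ell\|+\|W\|_F/(2r)\le\|\ell\|+1.
$$

Define $O\in\mathbb R^{S\times m}$ by $O_{ji}=\langle a_j,u_i\rangle/\ell_j$ if $u_i$ is aligned with $j$, and zero otherwise. Its rows are orthonormal. Aligned rows satisfy $h_j(u_i)\le2r^{-2}|\langle a_j,u_i\rangle|$. Hence row $j$ of $OW$ equals $\ell_j\tilde a_j$, where $\tilde a_j-a_j$ is orthogonal to $a_j$ and has norm at most $2r^{-2}$.

Let $\tilde G$ be the Gram matrix of the $\tilde a_j$, and let $Q=\operatorname{diag}(\ell_j)_{j\in S}$. Then

$$
Q\tilde GQ=OWW^\top O^\top,\qquad\|\tilde G-G_{SS}\|\le5/r,\qquad\|\tilde G\|\le2.
$$

Since $\|\tilde a_j\|\ge1$, taking traces gives $\|\ell\|^2\le\sum_{j\le|S|}e_j^2$. Therefore

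$$
\Psi(W)\le\theta\Big(1+\Big(\sum_{j\le|S|}e_j^2\Big)^{1/2}\Big). \tag{A.3}
$$

**Few directions can be used.** Suppose that, for some $t>0$, $\epsilon\le1/4$ and integer $s\ge0$,

$$
WW^\top=t(I-\Delta)+R,\qquad0\preceq\Delta\preceq2\epsilon I,\qquad\operatorname{rank}R\le s. \tag{A.4}
$$

Then $Q\tilde GQ=t(I-\Delta')+R'$, with the same bounds on $\Delta'$ and $R'$.

At most $s$ indices $j\in S$ have $\ell_j^2<t/4$. Otherwise some unit vector $y$ supported on these indices has $R'y=0$. This would give

$$
t/2\le y^\top Q\tilde GQy\le2\|Qy\|^2<t/2.
$$

If $l=\lfloor(|S|-s)/2\rfloor\ge1$, choose disjoint sets $I,J$ of size $l$ among the remaining indices of $S$. Then

$$
\tilde G_{IJ}=-t\,Q_{II}^{-1}\Delta'_{IJ}Q_{JJ}^{-1}+Q_{II}^{-1}R'_{IJ}Q_{JJ}^{-1}.
$$

The first term has norm at most $8\epsilon$. So some $R''$ of rank at most $s$ satisfies

$$
\|Z_{IJ}-R''\|\le4C_0\sqrt r\,(8\epsilon+5/r). \tag{A.5}
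$$

**Part (b).** Put $k=k(e)$. We claim that $|S|\le C(k+\log r)$. This is trivial if $k+1>r/16$.

Otherwise let $\epsilon=\sqrt{(k+1)/r}$. Since (2.2) fails at $k+1$, we have $e_{m-k}>(1-\epsilon)e_{k+1}$. So $t=e_{k+1}^2$ is positive, and $e_j^2\in[(1-2\epsilon)t,t]$ for $k<j\le m-k$. Thus (A.4) holds with $s=2k$. By Lemma A.2 and (A.5), either $l<C_0\log r$, or $l<2C_0k$, or $\sqrt l\le C\sqrt{k+1}$. The claim follows.

As the $e_j$ decrease,

$$
\sum_{j\le|S|}e_j^2\le C\Big(1+\frac{\log r}k\Big)r\Lambda(e)^2.
$$

Combining this with (A.2), (A.3) and $r\Lambda(e)^2\ge1$ proves (b).

**Part (c).** Here $r=m$, and we may assume $\delta\le1/4$. Then (A.4) holds with $t=1$, $\epsilon=\delta$ and $s=0$. Every $l\times l$ sign matrix has norm at least $\sqrt l$, so (A.5) gives $|S|\le C(\delta^2m+1)$. Now apply (A.2) and (A.3). ∎

### A.4 Proof of Theorem 3.5

We read one bit from each of many Gaussian coordinates, and let $\nu$ keep only the codewords of a linear code. Inactive neurons hide a subspace of the input, and averaging over it destroys every long parity. Parities and Fourier analysis also underlie the separation of Domingo-Enrich (2022). Here the bound must hold for arbitrary functions of the first layer.

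Throughout, $d$ is sufficiently large in terms of $K$.

**The bits.** Let $g$ denote the standard Gaussian density in any dimension. For an integer $q$, put $h=q^{-7/8}$. Let $s:\mathbb R\to\{\pm1\}$ equal $\beta_j$ on $((j-1)h,jh]$ for $j\le q$, and equal $1$ on $(qh,\infty)$. Set $s(0)=1$ and $s(-t)=-s(t)$ for $t>0$.

For $t\in[0,h]$, Abel summation and (T5) give

$$
\Big|\sum_{j\le q}\beta_j\sqrt{g(t+(j-1)h)}\,e^{-\mathrm i\omega jh}\Big|\le5\sqrt q.
$$

Integrating over $t$ and adding the tails, we obtain

$$
\varepsilon:=\sup_\omega\Big|\int s(t)\sqrt{g(t)}\,e^{-\mathrm i\omega t}dt\Big|\le10h\sqrt q+2\int_{q^{1/8}}^\infty e^{-t^2/4}dt\le Cq^{-3/8}. \tag{A.6}
$$

**Parameters.** Let $\chi(t)=\max(0,1-|t+1|)$. Let $8\alpha$ be the minimum of $\mathbb E\chi(X)$ over normal variables $X$ with mean in $[-1,1]$ and variance in $[1/(2K^2),1]$. By compactness, $0<\alpha\le1/8$, and $\alpha$ depends only on $K$.

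Put $\tau=1/(16K\sqrt q)$. By (A.6), $\varepsilon^2/\tau\le CKq^{-1/4}$. Fix $q=q(K)$ so large that

$$
(\varepsilon^2/\tau)^\alpha\le2^{-7}. \tag{A.7}
$$

Set $M=\lfloor d/(8q)\rfloor$, $N=\lfloor M/16\rfloor$ and $c_1=\alpha^2/10$.

Let $\mu_0$ be the law of $x=(x_0,y)$, where $x_0=1$ and $y\sim\mathcal N(0,I_{d-1})$. The signs $s(y_1),\dots,s(y_M)$ are independent and uniform. For $v\subset[M]$, write $s_v(y)=\prod_{j\in v}s(y_j)$, and write $w_v$ for the restriction of a vector $w$ to $v$.

**Lemma A.3.** *Let $H\subset\mathbb R^{d-1}$ be a subspace of dimension $p$ with $\|w_v\|\ge\tau\|w\|$ for all $w\in H$. Let $F$ be measurable and invariant under translations in $H$, with $|F|\le1$. Then, for every $\xi$,*

$$
\big|\mathbb E\,F(y)\,e^{\mathrm i\langle\xi,y\rangle}s_v(y)\big|\le2^{M/4}(\varepsilon^2/\tau)^{p/2}.
$$

*Proof.* The function $f(y)=\sqrt{g(y)}\,e^{\mathrm i\langle\xi,y\rangle}s_v(y)$ is a product of one-variable functions of unit $L^2$ norm. Let $\hat f$ be its unitary Fourier transform, and let $\omega$ have density $|\hat f|^2$. The coordinates of $\omega$ are independent. By (A.6), those in $v$ have density at most $\varepsilon^2/(2\pi)$.

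Let the columns of $O$ be an orthonormal basis of $H$. Its rows indexed by $v$ satisfy $\det(O_v^\top O_v)\ge\tau^{2p}$. By the Cauchy–Binet formula, some $I\subset v$ of size $p$ has $|\det O_I|\ge\tau^p2^{-M/2}$. Conditioning on the coordinates outside $I$ shows that $O^\top\omega$ has density at most

$$
\Theta=2^{M/2}\big(\varepsilon^2/(2\pi\tau)\big)^p.
$$

Write $y=(y',y'')\in H\oplus H^\perp$. Since $F$ depends only on $y''$, the Cauchy–Schwarz inequality bounds the expectation by

$$
\Big\|\int_H\sqrt{g(y')}\,f(y',\cdot)\,dy'\Big\|_{L^2(H^\perp)}.
$$

The Fourier transform of $\sqrt g$ on $H$ is $(2/\pi)^{p/4}e^{-\|\omega'\|^2}$, which has integral $(2\pi)^{p/4}$. By Plancherel's theorem and Minkowski's inequality, the last norm is at most

$$
\int_H(2/\pi)^{p/4}e^{-\|\omega'\|^2}\,\|\hat f(\omega',\cdot)\|_{L^2}\,d\omega'\le(2\pi)^{p/4}\sqrt\Theta.
$$

Here we used that $\|\hat f(\omega',\cdot)\|_{L^2}^2$ is the density of the projection of $\omega$ onto $H$. Substituting $\Theta$ proves the lemma. ∎

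**Lemma A.4.** *Let $W\in\mathbb R^{d\times d}$ have singular values in $[1/K,1]$, and let $v\subset[M]$ have size at least $M/4$. Every measurable $F$ with $|F|\le1$ satisfies*

$$
\big|\mathbb E_{\mu_0}F(\sigma(Wx))\,s_v(y)\big|\le e^{-c_1M}.
$$

*Proof.* *Step 1: neurons that affect the bits.* Let $B$ consist of the rows of $W^{-1}$ indexed by $v$, so that $BB^\top\succeq I$. Apply (T4) to $(BB^\top)^{-1/2}B$, and note that $|v|/(4d)\ge1/(256q)$. We obtain a set $J$ of $N$ neurons such that every $u$ supported on $J$ satisfies

$$
\|(W^{-1}u)_v\|\ge\frac{\|u\|}{16\sqrt q}\ge\tau\|W^{-1}u\|. \tag{A.8}
$$

*Step 2: many of them are inactive.* Put $z=Wx$. The column of $W$ that multiplies $x_0$ has norm at most one, so at most $4K^2$ of its entries exceed $1/(2K)$ in absolute value. For every other row, $z_i$ has mean in $[-1,1]$ and variance in $[1/(2K^2),1]$. Hence

$$
\mathbb E\sum_{i\in J}\chi(z_i)\ge8\alpha(N-4K^2)\ge6\alpha N.
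$$

This sum is a $\sqrt N$-Lipschitz function of $y$. By Gaussian concentration, it is below $4\alpha N$ with probability at most $e^{-2\alpha^2N}$.

Given $x$, mark each $i\in J$ independently with probability $\chi(z_i)$, and let $\mathcal T$ be the marked set. Hoeffding's inequality gives

$$
\mathbb P(|\mathcal T|<3\alpha N)\le2e^{-2\alpha^2N}. \tag{A.9}
$$

*Step 3: averaging over hidden directions.* Fix $T\subset J$ with $|T|\ge3\alpha N$. The event $\mathcal T=T$ contributes

$$
A_T=\mathbb E\Big[F(\sigma(z))\prod_{i\in J\setminus T}(1-\chi(z_i))\prod_{i\in T}\chi(z_i)\ s_v(y)\Big].
$$

Whenever $\chi(z_i)>0$, we have $\sigma(z_i)=0$. So the first two factors can be replaced by a function $F_T$ of $(z_i)_{i\notin T}$ alone, with $|F_T|\le1$. As a function of $y$, it is invariant under translations in

$$
H=\{w\in\mathbb R^{d-1}:\ W(0,w)\text{ is supported on }T\}.
$$

This subspace has dimension $p\ge|T|-1\ge2\alpha N$. By (A.8), it meets the hypothesis of Lemma A.3.

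The triangle function $\max(0,1-|t|)$ is a characteristic function. Hence $\prod_{i\in T}\chi(z_i)$ is an average of functions of the form $e^{\mathrm i\vartheta}e^{\mathrm i\langle\xi,y\rangle}$. Lemma A.3 and (A.7) now give

$$
|A_T|\le2^{M/4-7N}\le2^{4-3N}.
$$

Sum over at most $2^N$ sets $T$ and add (A.9). The expectation is at most $2^{4-2N}+2e^{-2\alpha^2N}\le e^{-c_1M}$ in absolute value. ∎

**The distributions.** Identify subsets of $[M]$ with vectors in $\mathbb F_2^M$. Since $c_1\le1/640$, the Gilbert–Varshamov bound gives a subspace $\mathcal V$ of dimension $\lfloor c_1M\rfloor$ whose nonzero elements have weight at least $M/4$.

Let $\mathcal S_0$ be the set of points $(1,y)$ with $s_v(y)=1$ for all $v\in\mathcal V$. Put $\nu_0=\mu_0(\cdot\mid\mathcal S_0)$. Then

$$
\mu_0(\mathcal S_0)=2^{-\lfloor c_1M\rfloor},\qquad\frac{d\nu_0}{d\mu_0}=\sum_{v\in\mathcal V}s_v. \tag{A.10}
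$$

The event $\|x\|>2\sqrt d$ has probability at most $e^{-d/2}$ under $\mu_0$, and hence at most $e^{-d/4}$ under $\nu_0$. Obtain $\mu$ and $\nu$ by conditioning on its complement and dividing $x$ by $2\sqrt d$. Then $\nu=\mu(\cdot\mid\mathcal S)$ with $\mathcal S=\mathcal S_0/(2\sqrt d)$. The conditioning moves each law by at most $e^{-d/4}$ in total variation.

**Part (a).** The bound on $\mu(\mathcal S)$ follows from (A.10).

Choose $\zeta\in(0,1/4)$ so that the binary entropy of $2\zeta$ is at most $c_1/2$. By a union bound, with $\mu_0$-probability $1-o(1)$ the string $(s(y_j))_{j\le M}$ differs from every string allowed by $\mathcal S_0$ in more than $2\zeta M$ places.

The function $s$ has at most $2q+1$ jumps. Put $t_0=\zeta/(8q+4)$. Each $y_j$ lies within $t_0$ of a jump with probability at most $\zeta/4$. By Markov's inequality, with probability at least $3/4$ this happens for at most $\zeta M$ indices $j\le M$.

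When both events occur, $x$ has distance at least $t_0\sqrt{\zeta M}$ from $\mathcal S_0$. Therefore

$$
\mathbb W(\mu,\nu)\ge\mathbb E_\mu\operatorname{dist}(x,\mathcal S)\ge\frac{t_0}4\sqrt{\zeta M/d},
$$

which is bounded below in terms of $K$ alone.

**Part (b).** If $m<d$, append an orthonormal basis of $\ker W$ as further rows. This keeps the singular values in $[1/K,1]$ and cannot decrease the total variation.

For square $W$ and $|F|\le1$, Lemma A.4 and (A.10) give

$$
\big|\mathbb E_{\nu_0}F(\sigma(Wx))-\mathbb E_{\mu_0}F(\sigma(Wx))\big|\le(2/e)^{c_1M}.
$$

Conditioning adds at most $2e^{-d/4}$ to the total variation. Rescaling has no effect, because $\sigma$ is positively homogeneous.

**Part (c).** Put $\lambda=1/(10d)$. Replace each jump of $s$, of size $\Delta_t=\pm2$ at the point $t$, by a ramp:

$$
\tilde s(u)=-1+\sum_t\frac{\Delta_t}\lambda\big(\sigma(u-t)-\sigma(u-t-\lambda)\big)\in[-1,1].
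$$

Fix a nonzero $v\in\mathcal V$, and define

$$
Y=\sum_{j\in v}\frac{1-\tilde s(y_j)}2\in[0,M],\qquad D_0=\sigma(Y)+2\sum_{l=1}^M(-1)^l\sigma(Y-l).
$$

Then $D_0\in[0,1]$ is the distance from $Y$ to the even integers. It equals $(1-s_v(y))/2$ unless some $y_j$ with $j\le M$ lies on a ramp.

Under $\mu_0$ and $\nu_0$, each such $y_j$ is a mixture of the two Gaussian laws conditioned on $s(y_j)=\pm1$. Its density is therefore at most $2g\le1$. So a ramp is hit with probability at most $M(2q+1)\lambda\le1/20$. The parity $s_v$ is uniform under $\mu_0$ and equals $1$ under $\nu_0$. Hence $\mathbb E_{\mu_0}D_0-\mathbb E_{\nu_0}D_0\ge2/5$, and the difference is at least $1/3$ after conditioning.

To write $D_0$ without biases, use the first-layer neurons

$$
\sigma(x_0),\qquad\sigma(y_j-tx_0),\qquad\sigma(y_j-(t+\lambda)x_0),
$$

and realize all later constants as multiples of $\sigma(x_0)$. There are at most $M(4q+2)+1\le d$ first-layer neurons, and their matrix has rank at most $M+1\le d/4$. The second layer has $M+1$ neurons. Pad both layers with zeros to width $d$.

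With constants depending on $K$, the weights satisfy the following bounds.

- Each row of $W_1$ has at most two nonzero entries, both bounded, so $\|W_1\|=O(\sqrt d)$.
- The entries of $W_2$ are $O(d)$, so $\|W_2\|=O(d^2)$.
- The entries of $W_3$ are at most $2$ in absolute value, so $\|W_3\|=O(\sqrt d)$.

Divide each matrix by its norm, and the input by $2\sqrt d$. By homogeneity, the resulting network satisfies $\mathbb E_\mu D-\mathbb E_\nu D=\Omega(d^{-7/2})$, which exceeds $d^{-4}$ for large $d$. ∎

### A.5 Proof of Corollary 3.6

Hidden layers with flat spectra have $\mathcal R=0$, and the sign of the output is free. Hence $\mathcal L\ge0$.

Every $D\in\mathcal F$ satisfies $|D|\le1$ on the unit ball, and every term of $\mathcal R$ is nonnegative. If $W_1$ has a singular value below $1/K$, then $\gamma\mathcal R(D)>2$ and the objective is negative. Both suprema may therefore be restricted to first layers covered by Theorem 3.5(b). For each such network, replacing $\mu$ by $\nu$ changes the objective by at most $2e^{-c_Kd}$. ∎
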